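# A Short Proof of the EM Error Bounds for Group-wise Mixtures in Multi-Task Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao, Dai, Wang, Liu and Zhang cluster estimated regression coefficients with the EM algorithm. Their main theorem bounds the error of the centers by $O(\sqrt{d_\ell/p})$ and the excess misclassification rate by $O(d_\ell/p)$. Its proof imports the convergence of EM from earlier work. We prove the theorem, including this convergence, from three textbook lemmas and without computing a contraction coefficient. The proof covers every separation bounded away from zero. It gives the stated rates for $p=O(n^2d_0)$, whereas the original argument needs $p=O(n)$. Beyond this range the rate for the centers can fail.

## 1 Introduction

Regression tasks can be clustered by how they respond to a group of covariates. The objects to be clustered are then coefficient vectors, which must first be estimated. The main theorem of Yao et al., their Theorem 1, says that EM run on these estimates performs as well as if the coefficients had been observed.

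Their proof takes the bound on the centers from Theorem 4.1 of Cai et al. (2019). It then bounds the excess risk through an intermediate risk and two explicit expansions. The main difficulty thus lies in the cited result, a contraction analysis that asks for a sufficiently large separation. Large separation is also assumed by Balakrishnan et al. (2017) and Kwon and Caramanis (2020). However, the theorem allows any positive separation. Small separations have been treated for balanced or symmetric mixtures (Xu et al., 2016, 2018; Daskalakis et al., 2017). Closest to our setting, Balanov and Bendory (2026) prove that population EM with free weights converges in one dimension, without a rate.

Three observations simplify the proof.

- One pointwise bound on the posterior probability of the wrong label controls the sampling error, the regression error and all large separations.
- For bounded separations, population EM is a three-dimensional problem with a compact set of parameters and starting points. Convergence to an attracting fixed point therefore gives a uniform geometric rate.
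- The risk is smooth and is minimized at the truth, so the excess risk is quadratic in the parameter error.

Several ingredients are borrowed. The comparison of sample and population EM follows Balakrishnan et al. (2017). Gaussian integration by parts is applied to EM by Klusowski and Brinda (2016), and monotonicity of the angle appears in Xu et al. (2016, 2018). The Jacobian formula is due to Dempster et al. (1977). Our identification of the fixed point by counting zeros is a version of Proposition 3.1 of Balanov and Bendory (2026); see Lindsay and Roeder (1997) for earlier sign-change arguments. We prove each of these in the form needed.

Section 2 recalls the model, and Section 3 writes an EM step as an average. Section 4 contains the proofs. Remark 1 there discusses three conditions that the original statement leaves implicit.

## 2 Model

For a fixed design $X=[X_1,\dots,X_q]$ with $X_\ell\in\mathbb R^{n\times d_\ell}$, one observes

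$$y_j=\sum_{\ell=1}^q X_\ell b_{\ell j}+\varepsilon_j,\qquad \varepsilon_j\sim N(0,\sigma^2I_n),\qquad 1\le j\le p.$$

The label $z_{\ell j}$ equals $k\in\{0,1,2\}$ with probability $w_{\ell k}$. If $k=0$, then $b_{\ell j}=0$. Otherwise $b_{\ell j}\sim N(\mu_{\ell k},I_{d_\ell})$. All pairs $(z_{\ell j},b_{\ell j})$ and all noise vectors are independent.

Let $\mathcal C=\{\ell:w_{\ell0}<1\}$ be the set of active groups. For these groups, $w_{\ell1},w_{\ell2}>c_0$ with a constant $c_0>0$. Let $\mathcal G_j=\{\ell:z_{\ell j}\ne0\}$, and let $\mathcal S_j$ be the set of coordinates in these groups. Almost surely, $\mathcal S_j$ is the support of $b_{\cdot j}$.

## 3 Methodology

The theorem concerns the first two steps of the algorithm of Yao et al.

- Step 1 computes estimates $b^0_{\cdot j}$, with supports $\mathcal S_j^0$, by group Lasso followed by MC+.
- Step 2 runs EM on the nonzero vectors $b^0_{\ell j}$ of each group. It fits two components with identity covariance and unknown weights and centers.

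Let $\hat b^{orac}_{\cdot j}$ be the least squares estimator on $\mathcal S_j$. The theorem conditions on

$$\mathcal E^0=\{\mathcal S^0_j=\mathcal S_j\text{ and }b^0_{\cdot j}=\hat b^{orac}_{\cdot j}\text{ for all }j\}.$$

Fix $\ell\in\mathcal C$ and drop it from the notation. Put

$$d=d_\ell,\qquad \omega_k=w_{\ell k}/(1-w_{\ell0}),\qquad \delta=\mu_1-\mu_2,\qquad \Delta=\|\delta\|.$$

Let $\xi\sim N(0,I_d)$ have density $\phi$, and let $b$ have density $f=\sum_k\omega_k\phi(\cdot-\mu_k)$. For $j\in\mathcal J=\{j:z_{\ell j}\neq0\}$, put $x_j=\hat b^{orac}_{\ell j}$. These vectors are always defined, and on $\mathcal E^0$ they are the input of Step 2.

A candidate mixture has positive weights with $\pi_1+\pi_2=1$ and centers $\nu_1,\nu_2$. We encode it as

$$\theta=\big(\pi_1-\omega_1,\ \pi_1(\nu_1-\mu_1),\ \pi_2(\nu_2-\mu_2)\big)\in\mathbb R^{2d+1},$$

so that the truth is $\theta=0$. Write $\phi_k=\phi(\cdot-\nu_k)$, $f_\theta=\pi_1\phi_1+\pi_2\phi_2$ and $r_k=\pi_k\phi_k/f_\theta$. With $a=\nu_1-\nu_2$ and $\bar\nu=(\nu_1+\nu_2)/2$, the posterior log-odds are

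$$h(x)=\log\frac{r_1(x)}{r_2(x)}=\log\frac{\pi_1}{\pi_2}+a^\top(x-\bar\nu).$$

Each first derivative of $r_1$ is $r_1r_2$ times the corresponding derivative of $h$.

EM replaces $\pi_k$ by the average of $r_k(x_j)$, and $\pi_k\nu_k$ by the average of $r_k(x_j)x_j$. The sample and population EM maps are therefore

$$\hat\Psi(\theta)=\frac1{|\mathcal J|}\sum_{j\in\mathcal J}F_\theta(x_j),\qquad \Psi(\theta)=\mathbb EF_\theta(b),$$

where

$$F_\theta(x)=\big(r_1(x)-\omega_1,\ r_1(x)(x-\mu_1),\ r_2(x)(x-\mu_2)\big).$$

Note that $\Psi(0)=0$.

The fitted classifier chooses label 1 when $h>0$. With $\Phi$ the standard normal distribution function, its error rate is

$$R(\theta)=\omega_1\Phi\big(-h(\mu_1)/\|a\|\big)+\omega_2\Phi\big(h(\mu_2)/\|a\|\big).\tag{3.1}$$

This is the risk used by Yao et al. Its minimum is the Bayes risk $R_{opt}=R(0)$.

## 4 Theoretical results

We need only the following parts of the assumptions of Yao et al., whose numbering we keep.

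- Assumption 1 (separation): $\|\mu_{\ell1}-\mu_{\ell2}\|\ge M_2>0$ for $\ell\in\mathcal C$.
- Assumption 2 (sparsity): $|\mathcal G_j|\le g$ and $|\mathcal S_j|\le s$ for all $j$.
- Assumption 5 (design): $X_{\mathcal A}^\top X_{\mathcal A}\succeq nc_*I$ for every set $\mathcal A$ of at most $s$ columns.
- Assumption 6 (dimensions, with even group sizes): $d_\ell\asymp d_0$ uniformly in $\ell$, and $\log p\ll d_0\ll p$ as $n\to\infty$.

Constants may depend on $c_0,M_2,\sigma,c_*$ and the constants in $d_\ell\asymp d_0$. They do not depend on $n,p,d,\Delta$ or $\ell$. The value of $C$ may change between occurrences, and $n$ is sufficiently large. Put

$$\eta=\sqrt{d_0/p}+1/n,\qquad K_D=\{\theta:\pi_k\ge1/D,\ \|\nu_k-\mu_k\|\le D\text{ for }k=1,2\}.$$

The set $K_D$ is compact and convex. On it, the first two derivatives of $\pi_k$ and $\nu_k$ along unit directions are bounded in terms of $D$ alone.

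We use three classical lemmas. Write $\|U\|_{\psi_1}=\inf\{L:\mathbb Ee^{|U|/L}\le2\}$.

**Lemma 1** (Bernstein's inequality; Vershynin, 2018, Section 2.8). *For $u>0$, with probability at least $1-2e^{-u}$, the average of $N$ independent copies of $U$ is within $C\|U\|_{\psi_1}(\sqrt{u/N}+u/N)$ of $\mathbb EU$.*

**Lemma 2** (a consequence of Rolle's theorem; Pólya and Szegő, 1976, Part V). *For nonzero real polynomials $P_i$ and distinct reals $\lambda_i$, the function $\sum_iP_i(x)e^{\lambda_ix}$ has at most $\sum_i(1+\deg P_i)-1$ real zeros, counted with multiplicity.*

**Lemma 3** (Dempster et al., 1977). *Let $\mathcal L(\theta)=\mathbb E\log f_\theta(b)$. Then $\mathcal L(\Psi(\theta))\ge\mathcal L(\theta)$, with equality only if $\Psi(\theta)=\theta$.*

Indeed, marking updated values by $+$, Jensen's inequality bounds the gain below by $\sum_k\pi_k^+\{\log(\pi_k^+/\pi_k)+\|\nu_k^+-\nu_k\|^2/2\}$.

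Proposition 1 compares the two EM maps. Proposition 2 shows that population EM converges, and Proposition 3 makes the convergence uniform.

**Proposition 1.** *For each $D\ge2$ there is a constant $C$ such that:*

*(i) $\Psi$ is $(C/\Delta)$-Lipschitz on $K_D$;*

*(ii) with probability at least $1-e^{-3d_0}$, $\ \sup_{K_D}\|\hat\Psi-\Psi\|\le C\eta$.*

*Proof of Proposition 1.* Condition on all labels, and suppose $z_{\ell j}=k\ne0$. By Assumptions 2 and 5, $x_j\sim N(\mu_k,I+V)$ with $0\preceq V\preceq\sigma^2I/(c_*n)$. Hence $A=(I+V)^{1/2}-I$ has norm at most $C/n$. Consider

$$x=\mu_k+y,\qquad y=\xi+\tau A\xi,\qquad 0\le\tau\le1.$$

This has the law of the true component at $\tau=0$, and that of $x_j$ at $\tau=1$.

Fix $\theta\in K_D$ and a unit vector $v=(v_0,v_1,v_2)\in\mathbb R^{2d+1}$. Let $\partial$ denote differentiation in $\theta$ along a fixed unit direction. Define

$$W=1+\frac{|a^\top y|+n|a^\top A\xi|}{\Delta}+\sum_{i=1}^2\Big(|v_i^\top y|+|(\partial\nu_i)^\top y|+n|v_i^\top A\xi|\Big).$$

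Since $\|a\|\le C\Delta$, each random summand is the absolute value of a centered Gaussian variable of bounded variance. So $\|W^2\|_{\psi_1}\le C$ and $\mathbb EW^3\le C$.

Let $k'=3-k$ be the wrong label. We have $\|\mu_k-\nu_{k'}\|^2\ge\Delta^2-2D\Delta$ and $\|\mu_k-\nu_k\|\le D$. As $\Delta\ge M_2$, it follows that

$$\log(r_{k'}/r_k)(x)\le-\Delta^2/2+C\Delta W.$$

Thus either $W\ge\Delta/(4C)$ or $r_{k'}\le e^{-\Delta^2/4}$. In both cases,

$$r_1r_2\le r_{k'}\le C\min\{1,(W/\Delta)^3\}.\tag{4.1}$$

Put $U=v^\top F_\theta(x)$ and $G=v_0+v_1^\top(x-\mu_1)-v_2^\top(x-\mu_2)$. Then

$$\partial U=r_1r_2\,G\,\partial h,\qquad \frac{dU}{d\tau}=r_1r_2\,G\,a^\top A\xi+\sum_ir_i\,v_i^\top A\xi .$$

Both $|G|$ and $|\partial h|$ are at most $C(\Delta+W)$. So (4.1) gives

$$|U|\le CW,\qquad |\partial U|\le CW^2\min\{1,W/\Delta\},\qquad |dU/d\tau|\le CW^3/n.\tag{4.2}$$

Taking expectations in the second bound at $\tau=0$ proves (i). Integrating the third bound over $\tau$ and averaging over the labels gives

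$$\big\|\mathbb E[F_\theta(x_j)\mid j\in\mathcal J]-\Psi(\theta)\big\|\le C/n.$$

It remains to bound the fluctuation, which we do by standard chaining. By Hoeffding's inequality, $|\mathcal J|\ge c_0p$ except with probability $e^{-2c_0^2p}$. Given such a set $\mathcal J$, the $x_j$ are i.i.d. By the first two bounds in (4.2), the map $(\theta,v)\mapsto v^\top F_\theta(x_j)$ is bounded by $C$ and $C$-Lipschitz in the $\psi_1$ norm. Its domain lies in a ball of radius $C$ in $\mathbb R^{4d+2}$.

For each $i\ge0$, take a $2^{-i}$-net of this domain with at most $e^{C(i+1)d_0}$ points. For $i\geq1$, link each of its points to a nearest point of the preceding net. Apply Lemma 1 with $u=C'(i+1)d_0$ to the points at level $0$ and to the increments along the links at each level $i\ge1$. For large $C'$, a union bound shows that, except with probability $e^{-4d_0}$, all deviations at every level $i$ are at most $C(i+1)2^{-i}\sqrt{d_0/p}$. Summing over $i$ and using continuity proves (ii). □

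**Proposition 2.** *Fix the true mixture, with $0<\omega_1<1$ and $\delta\ne0$.*

*(i) The Jacobian $\Psi'(0)$ has spectral radius less than one.*

*(ii) If $\theta$ satisfies $\delta^\top a>0$, then $\Psi^t(\theta)\to0$.*

*Proof of Proposition 2.* (i) Let $z$ be the label of $b$. The candidate laws of $(z,b)$ form an exponential family with sufficient statistic

$$S=\big(1_{z=1}-\omega_1,\ 1_{z=1}(b-\mu_1),\ 1_{z=2}(b-\mu_2)\big).$$

Here $\theta=\mathbb E_\theta S$ and $F_\theta(b)=\mathbb E_\theta(S\mid b)$. At the truth, the derivatives of $\theta$ and $\Psi$ in the natural parameter are therefore $\Sigma=\operatorname{Cov}S$ and $\mathbb E\operatorname{Cov}(S\mid b)=\Sigma-\Gamma$, where $\Gamma=\operatorname{Cov}F_0(b)$.

If $v^\top\Gamma v=0$, then $v^\top F_0\equiv0$, that is,

$$\omega_1\phi(x-\mu_1)\{\omega_2v_0+v_1^\top(x-\mu_1)\}+\omega_2\phi(x-\mu_2)\{-\omega_1v_0+v_2^\top(x-\mu_2)\}\equiv0.$$

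Lemma 2, applied on each line parallel to $\delta$, forces both braces to vanish, so $v=0$. Hence $0\prec\Gamma\preceq\Sigma$, and the eigenvalues of $\Psi'(0)=I-\Gamma\Sigma^{-1}$ lie in $[0,1)$.

(ii) Translate so that $\mathbb Eb=0$. Then $\mu_1=\omega_2\delta$ and $\mu_2=-\omega_1\delta$. Put $m=\pi_1\pi_2a$. After the first iteration we have $\pi_1\nu_1+\pi_2\nu_2=0$, so $m=\pi_1\nu_1=-\pi_2\nu_2$.

Gaussian integration by parts gives the update

$$\begin{aligned}m^+=\mathbb E[b\,r_1(b)]&=\mathbb E[(r_1r_2)(b)]\,a+\omega_1\omega_2\,\mathbb E[r_1(\mu_1+\xi)-r_1(\mu_2+\xi)]\,\delta\\&=\alpha m+\beta(\delta^\top m)\delta,\end{aligned}\tag{4.3}$$

where, with $H=r_1r_2/(\pi_1\pi_2)=\phi_1\phi_2/f_\theta^2$,

$$\alpha=\mathbb EH(b)>0,\qquad \beta=\omega_1\omega_2\int_0^1\mathbb EH(\mu_2+\tau\delta+\xi)\,d\tau>0.$$

The component of $m$ along $\delta$ is multiplied by $\alpha+\beta\Delta^2$, and the orthogonal component only by $\alpha$. So, for some $c>0$, the whole trajectory satisfies

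$$\delta^\top a\ge c\|a\|>0.\tag{4.4}$$

*The mixture does not collapse.* Suppose that $m\to0$. Then $\alpha+\beta\Delta^2<1$ along a subsequence. By symmetry of the labels, we may also assume $\pi_2\ge1/2$ along it, so that $\nu_2\to0$. After a further extraction, either $\nu_1$ converges or $\|\nu_1\|\to\infty$.

Suppose first that $\nu_1\to\nu$. Since $\phi$ is Lipschitz and $\pi_k\nu_k\to0$, we have $f_\theta\to\phi$. Hence $H(x)\to e^{\nu^\top x-\|\nu\|^2/2}$. Fatou's lemma and Jensen's inequality give

$$\liminf\alpha\ge\sum_k\omega_ke^{\nu^\top\mu_k}\ge1,\qquad\liminf\beta>0,$$

a contradiction.

Suppose next that $\|\nu_1\|\to\infty$, so that $\|a\|\to\infty$. Since $\phi_2/f_\theta\ge r_2$,

$$\alpha\ge\mathbb E\big[(r_2^2f/\phi_2)(\nu_1+\xi)\big].$$

Jensen's inequality, applied to the weighted mean that produced $\nu_1$, gives

$$\pi_1e^{a^\top\nu_1}\le\mathbb Ee^{a^\top b}\le e^{\|a\|^2/2+\Delta\|a\|}.$$

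Since $\nu_1=a+\nu_2$ and eventually $\|\nu_2\|\le1$, this implies

$$h(\nu_1+\xi)=\log(\pi_1/\pi_2)+\|a\|^2/2+a^\top\xi\le\log2+(\Delta+1)\|a\|+a^\top\xi .$$

Restrict $\xi$ to the unit ball centered at $-(\Delta+3)a/\|a\|$, whose probability is fixed and positive. On this ball, eventually $h(\nu_1+\xi)\le0$, so $r_2(\nu_1+\xi)\ge1/2$. Moreover,

$$(f/\phi_2)(\nu_1+\xi)\ge\omega_1\exp\{(\mu_1-\nu_2)^\top(a+\xi)-\|\mu_1-\nu_2\|^2/2\}.$$

This tends to infinity uniformly on the ball, because $(\mu_1-\nu_2)^\top a=\omega_2\delta^\top a+\pi_1\|a\|^2\to\infty$ by (4.4). Thus $\alpha\to\infty$, again a contradiction.

*Some limit point is the truth.* We now have a subsequence on which $\|m\|$ is bounded away from zero. By Cauchy–Schwarz, $\|m\|^2\le\pi_k\mathbb E\|b\|^2$ for both $k$. So the weights are bounded away from zero on this subsequence, and the centers are bounded. Let $\bar\theta$ be one of its limit points. It satisfies (4.4). Since $\mathcal L$ increases along the trajectory, continuity gives $\mathcal L(\Psi(\bar\theta))=\mathcal L(\bar\theta)$. By Lemma 3, $\bar\theta$ is a fixed point.

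At $\bar\theta$, equation (4.3) reads $(1-\alpha)m=\beta(\delta^\top m)\delta\neq0$. All four centers therefore lie on the line $\mathbb R\delta$. Integrating out the other coordinates, we may take $d=1$. The fixed-point equations then say that

$$\int(f-f_{\bar\theta})\,\chi/f_{\bar\theta}=0\qquad\text{for all }\chi\in\operatorname{span}(\phi_1,x\phi_1,\phi_2,x\phi_2).\tag{4.5}$$

Suppose $f\ne f_{\bar\theta}$. By Lemma 2, their difference has finitely many zeros and changes sign at $i\le3$ points. Some nontrivial combination $\chi$ of the first $i+1$ functions in (4.5) vanishes at these points. By Lemma 2 again, these zeros of $\chi$ are simple and there are no others. So $(f-f_{\bar\theta})\chi$ has one strict sign almost everywhere, contradicting (4.5).

Hence $f_{\bar\theta}=f$. By Lemma 2 the parameters agree up to order, and (4.4) fixes the order. So $\bar\theta=0$. By (i) this limit point is attracting, and the whole trajectory converges to it. □

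The initial values will lie in the convex set

$$B=\{\theta:\pi_k\ge c_0/2,\ \|\nu_k-\mu_k\|\le M_2/4\text{ for }k=1,2\}.$$

It contains the ball about $0$ of radius $\rho=\min\{c_0/2,c_0M_2/8\}$, and it lies in the ball of radius $1+M_2$. Put $\kappa=\rho/(2+2M_2)$. Then $\kappa\le1/2$, and $\kappa\|\theta\|\le\rho/2$ on $B$.

**Proposition 3.** *There are constants $T_0$ and $D$ such that every $\theta\in B$ has an integer $1\le T\le T_0$ with*

$$\|\Psi^T(\theta)\|\le\kappa\|\theta\|\qquad\text{and}\qquad\theta,\Psi(\theta),\dots,\Psi^T(\theta)\in K_D.$$

*Proof of Proposition 3.* Apply Proposition 1(i) on some $K_D\supset B$. It shows that $T=1$ works when $\Delta$ exceeds a constant $\Delta_0\ge M_2$.

Now let $\Delta\in[M_2,\Delta_0]$. The points $\mu_1,\mu_2,\nu_1,\nu_2$ lie in a three-dimensional affine subspace. The displacement of $b$ orthogonal to this subspace is centered and independent of $r_k(b)$. So the population iterates stay in the subspace and coincide with those of the three-dimensional problem. After a rigid motion, we may take $d=3$, $\mu_2=0$ and $\mu_1=\Delta e_1$.

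The triples $(\theta,\omega_1,\Delta)$ with $\theta\in B$ and $\omega_1\in[c_0,1-c_0]$ now form a compact set, and $\Psi$ is continuously differentiable in the triple. At a triple with $\theta\ne0$, we have $\|a-\delta\|\le\Delta/2$, so $\delta^\top a>0$. Proposition 2(ii) then gives $T$ with $\|\Psi^T(\theta)\|<\kappa\|\theta\|$. At a triple with $\theta=0$, Proposition 2(i) gives $T$ such that the Jacobian of $\Psi^T$ at $0$ has norm less than $\kappa$.

In both cases, $\|\Psi^T(\theta)\|\le\kappa\|\theta\|$ holds on a neighborhood of the triple. This follows from continuity in the first case, and from the mean value inequality and $\Psi(0)=0$ in the second. A finite subcover gives $T_0$. The first $T_0$ iterates of our compact set form a compact set of mixtures with positive weights, which gives $D$. □

We can now prove the theorem. Write $\mu^0_{\ell k}$ for the centers returned by Step 2, and $R(z^0_{\ell j})$ for the risk (3.1) of the fitted rule.

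**Theorem 1.** *Suppose the assumptions above hold. In each active group, start EM with each center within $M_2/4$ of the corresponding true center, and with weights in $[c_0,1-c_0]$. There are constants $T_0$ and $C$ with the following property. On $\mathcal E^0$, outside an event of probability at most $ge^{-2d_0}$, any number $t\ge T_0\log(p/d_0)$ of iterations gives*

$$\|\mu^0_{\ell k}-\mu_{\ell k}\|\le C\eta,\qquad R(z^0_{\ell j})-R_{opt}\le C\eta^2\qquad(\ell\in\mathcal C,\ k=1,2).$$

*In particular, if $p=O(n^2d_0)$ and $\mathbb P(\mathcal E^0)\ge e^{-d_0}$, then for some constant $C_1$,*

$$\mathbb P\Big\{\|\mu^0_{\ell k}-\mu_{\ell k}\|\le C_1\sqrt{d_\ell/p}\ \text{ for all }\ell\in\mathcal C,\ k=1,2\ \Big|\ \mathcal E^0\Big\}\ge1-\frac gp,\tag{4.6}$$

$$\mathbb P\Big\{R(z^0_{\ell j})-R_{opt}\le C_1d_\ell/p\ \text{ for all }\ell\in\mathcal C\ \Big|\ \mathcal E^0\Big\}\ge1-\frac gp.\tag{4.7}$$

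*Proof of Theorem 1.* Take $T_0$ and $D$ from Proposition 3. Since $2c_0|\mathcal C|\le\mathbb E|\mathcal G_j|\le g$, the bound of Proposition 1(ii) holds on $K_{2D}$ for all active groups, except with probability $ge^{-2d_0}$. Work on this event and on $\mathcal E^0$.

By Proposition 1(i), $\Psi$ is $L$-Lipschitz on $K_{2D}$ for a constant $L\ge1$. This set contains all points within $1/(2D+2)$ of $K_D$. Let $\theta\in B$, with $T$ as in Proposition 3. Since $\eta\to0$, induction on $t\le T$ shows that $\hat\Psi^t(\theta)\in K_{2D}$ and

$$\|\hat\Psi^t(\theta)-\Psi^t(\theta)\|\le(1+L+\dots+L^{t-1})C\eta\le C'\eta .$$

Consequently,

$$\|\hat\Psi^T(\theta)\|\le\kappa\|\theta\|+C'\eta\le\rho,\qquad \|\hat\Psi^t(\theta)\|\le L^{T_0}\|\theta\|+C'\eta\quad(t\le T).$$

The first inequality puts $\hat\Psi^T(\theta)$ back in $B$, so the argument can be repeated. As $\kappa\le1/2$, we obtain

$$\|\hat\Psi^t(\theta)\|\le C(2^{-t/T_0}+\eta)\qquad\text{for all }t.$$

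For $t\ge T_0\log(p/d_0)$, the right side is at most $C\eta$, and the iterate lies in $B$. The bound on the centers follows, because $\|\nu_k-\mu_k\|\le2\|\theta\|/c_0$ on $B$.

For the risk, write

$$\frac{h(\mu_k)}{\|a\|}=\frac{\log(\pi_1/\pi_2)}{\|a\|}+\Big(\frac a{\|a\|}\Big)^{\!\top}(\mu_k-\bar\nu).$$

On $B$ we have $\|a\|\ge\Delta/2$ and $\|\mu_k-\bar\nu\|\le\Delta$. The first two derivatives of $a/\|a\|$ along unit directions in $\theta$ are at most $C/\Delta$. So the first two derivatives of the displayed expression, and hence of $R$, are at most $C$. The gradient of $R$ vanishes at its interior minimum $\theta=0$. Taylor's theorem gives

$$R(\theta)-R_{opt}\le C\|\theta\|^2\qquad(\theta\in B),$$

which proves the risk bound.

Finally, $p=O(n^2d_0)$ gives $\eta=O(\sqrt{d_\ell/p})$. The conditional failure probability is at most $ge^{-2d_0}/\mathbb P(\mathcal E^0)\le ge^{-d_0}\le g/p$. □

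**Remark 1.** Displays (4.6) and (4.7) are the conclusions of Yao et al.; on $\mathcal E^0$, the set $\mathcal C$ contains every group to which EM is applied. Three of our conditions are absent from their printed statement, but their argument relies on each.

- *The initial weights.* Their statement does not specify these, and EM cannot leave a zero weight. Decreasing $c_0$ accommodates any weights bounded away from $0$ and $1$.
- *The probability of $\mathcal E^0$.* They apply a theorem on Gaussian mixture samples conditionally on $\mathcal E^0$, which requires control of this conditioning. Their Propositions 1 and 2 are intended to make $\mathbb P(\mathcal E^0)$ close to one. We need only $\mathbb P(\mathcal E^0)\ge e^{-d_0}$.
- *The size of $p$.* They absorb $\sqrt{d_\ell/n}$ into $\sqrt{d_\ell/p}$, which requires $p=O(n)$. We need only $p=O(n^2d_0)$.

**Remark 2.** The last condition cannot be removed. Take one active group with $X_1^\top X_1=nI$ and $\omega_1=\omega_2$. After a translation, let $\mu_1=-\mu_2=\lambda e_1$. The components of $x_j$ then have covariance $(1+\sigma^2/n)I$.

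The difference of the two vector blocks of $F_0(x)$ has first coordinate $u\tanh(\lambda u)-\lambda$, where $u=e_1^\top x$. The derivative of its expectation in the component variance, at variance one, is

$$\lambda\,\mathbb E\big[\operatorname{sech}^2(\lambda u)\{1-\lambda u\tanh(\lambda u)\}\big].$$

This is positive for small fixed $\lambda>0$, by dominated convergence. Hence $\|\mathbb EF_0(x_j)\|\ge c/n$ for some $c>0$. The Lipschitz and fluctuation bounds in the proof of Proposition 1 now show that, with high probability, the sample iterates satisfy

$$\|\theta_{t+1}\|+C\|\theta_t\|\ge c/n-C\sqrt{d_0/p}.$$

The fitted overall mean equals the sample mean. So the error in the weights is at most a constant times the error in the centers, plus $O(\sqrt{d_0/p})$. If $p\gg n^2d_0$, the centers therefore cannot be within $O(\sqrt{d_0/p})$ of the truth at two consecutive iterations. The original Assumption 6 permits this regime, for example with $d_0\asymp\sqrt n$ and $p=n^3$.

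## References

Balakrishnan, S., Wainwright, M. J., and Yu, B. (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. *The Annals of Statistics*, 45(1):77–120.

Balanov, A. and Bendory, T. (2026). Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252.

Cai, T. T., Ma, J., and Zhang, L. (2019). CHIME: Clustering of high-dimensional Gaussian mixtures with EM algorithm and its optimality. *The Annals of Statistics*, 47(3):1234–1267.

Daskalakis, C., Tzamos, C., and Zampetakis, M. (2017). Ten steps of EM suffice for mixtures of two Gaussians. *Conference on Learning Theory*. arXiv:1609.00368.

Dempster, A. P., Laird, N. M., and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B*, 39(1):1–22.

Klusowski, J. M. and Brinda, W. D. (2016). Statistical guarantees for estimating the centers of a two-component Gaussian mixture by EM. arXiv:1608.02280.

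Kwon, J. and Caramanis, C. (2020). The EM algorithm gives sample-optimality for learning mixtures of well-separated Gaussians. *Conference on Learning Theory*. arXiv:2002.00329.

Lindsay, B. and Roeder, K. (1997). Moment-based oscillation properties of mixture models. *The Annals of Statistics*, 25(1):378–386.

Pólya, G. and Szegő, G. (1976). *Problems and Theorems in Analysis II*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xu, J., Hsu, D., and Maleki, A. (2016). Global analysis of expectation maximization for mixtures of two Gaussians. *Advances in Neural Information Processing Systems*. arXiv:1608.07630.

Xu, J., Hsu, D., and Maleki, A. (2018). Benefits of over-parameterization with EM. *Advances in Neural Information Processing Systems*. arXiv:1810.11344.

Yao, Y., Dai, W., Wang, S., Liu, Z., and Zhang, H. Identifying group-wise mixtures in high-dimensional multi-task learning model with an application in reconstructing brain subnetworks. Manuscript.
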